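# A short proof of the efficiency bound for quantile treatment effects under endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We give a short, self-contained proof of the semiparametric efficiency bound for the unconditional quantile treatment effect (QTE) of the compliers. The setting is that of Frölich and Melly (2007). Treatment and instrument are binary, the instrument is monotone and valid given covariates, and the outcome is continuous with positive complier densities at the quantiles. As in their proof, the bound refers to submodels of the observed distribution that may be differentiated under the integral sign.

The proof shows that the QTE moves, to first order, like the average effect of the instrument on one bounded variable. The product rule and the Cauchy–Schwarz inequality then give the bound. The propensity score may approach zero or one, and the bound may be infinite. The last term of the formula printed in the 2007 draft is incorrect. We give a counterexample and prove the corrected formula.

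Keywords: Quantile treatment effects, instrumental variables, semiparametric efficiency

JEL classification: C13, C14

## 1 Introduction

Quantile treatment effects describe how a policy changes the distribution of an outcome. When individuals choose their treatment, a monotone instrument identifies these effects for the compliers. Frölich and Melly (2007), henceforth FM, study the *unconditional* QTE when the instrument is valid only given covariates. Their main result, Theorem 7, is the semiparametric efficiency bound for this parameter. In this paper we give a simpler proof of that bound and of the identification result on which it rests.[1]

With exogenous selection, efficiency bounds were obtained by Hahn (1998) for average effects and by Firpo (2007) for quantile effects. With endogenous selection, Frölich (2007) treats the average effect for compliers, while Hong and Nekipelov (2010) and Xie (2020) treat parameters defined by moment conditions. The complier QTE is studied further in Frölich and Melly (2013), the published version of FM. Kallus, Mao, and Uehara (2020) use its efficient estimating equation, and Tang, Ma, and Zhao (2025) consider one-sided noncompliance. The value of the bound is therefore known, and our contribution is the proof.

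We treat outcome and treatment together as a single response to the instrument. The two quantile conditions then combine into one linear equation, from which the derivative of the QTE can be read off. Maximizing the Cramér–Rao bound takes a few more lines. The argument invokes no earlier identification or efficiency result.

One qualification is needed. The formula in FM cannot be proved as printed, because its last term is wrong. We prove the corrected formula in their setting and show where the two differ.

Section 2 covers identification. Section 3 states the bound and compares the proof with earlier ones. All proofs are in the appendix, where A.1 and A.2 form the complete proof of the main theorem.

[1] Theorem 8 of FM, on the limit distribution of an estimator, is left unfinished in that draft. We do not consider it.

## 2 Nonparametric quantile treatment effect

### 2.1 Framework

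We observe an outcome $Y$, a binary treatment $D$, a binary instrument $Z$ and covariates $X$. The potential treatments $D^z$ and potential outcomes $Y^d$ satisfy $D=D^Z$ and $Y=Y^D$. The type of an individual is $\mathcal T=(D^0,D^1)$, and $c$ denotes the event $D^1>D^0$ of being a complier. Let $p(X)=\Pr(Z=1|X)$.

**Assumption 1:**

i) $P_c=\Pr(c)>0$.

ii) $D^1\ge D^0$ a.s.

iii) $(Y^d,\mathcal T)\perp\!\!\!\perp Z\,|\,X$ for $d=0,1$.

iv) $0<p(X)<1$ a.s.

Fix $\tau\in(0,1)$. Let $F_d$ be the distribution function of $Y^d$ among compliers, and let $q_d=\inf\{u:F_d(u)\ge\tau\}$. The parameter of interest is
$$\Delta=q_1-q_0 .$$

### 2.2 Identification

Define the weight
$$H=\frac{Z}{p(X)}-\frac{1-Z}{1-p(X)} .$$
Whenever $HU$ is integrable, iterated expectations give
$$E[HU|X]=E[U|X,Z=1]-E[U|X,Z=0]. \tag{1}$$
For a bounded function $h=h(Y,D)$, denote the average effect of the instrument on $h$ by
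$$\nu(h)=E\big[\,E[h|X,Z=1]-E[h|X,Z=0]\,\big].$$

**Theorem 1 (Identification)** *Under Assumption 1, every bounded measurable $h$ satisfies*
$$\nu(h)=P_c\,E\big[h(Y^1,1)-h(Y^0,0)\,\big|\,c\big]. \tag{2}$$
*In particular, $P_c=\nu(D)$ and*
$$F_d(u)=\frac{\nu\big(1(Y\le u,\,D=d)\big)}{\nu\big(1(D=d)\big)},\qquad d=0,1. \tag{3}$$

Formula (3) is Theorem 1 of FM. The cancellation behind (2) is due to Imbens and Angrist (1994). For general functions of the outcome and for covariates, see Abadie (2003) and Frölich (2007).

## 3 Asymptotic properties

### 3.1 Efficiency bound

**Assumption 2:** $Y$ has a Lebesgue density given $(D,Z,X)$. For $d=0,1$, the function $F_d$ has a derivative $f_d>0$ at $q_d$.[2]

Write the density of the observations as
$$g(x)\,e(z|x)\,k(y,d|x,z),$$
where $g$ is taken with respect to any $\sigma$-finite measure. A *submodel* is a family of such densities $g_te_tk_t$, for $t$ near zero, that passes through the truth at $t=0$. Its three factors have derivatives $s_Xg$, $s_Ze$ and $s_Yk$ at $t=0$, with $s_X,s_Z,s_Y$ square integrable.

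Like FM, we consider submodels that may be differentiated under the integral sign. Precisely, a submodel is *regular* if
$$E[s_X]=E[s_Z|X]=E[s_Y|X,Z]=0 \tag{4}$$
and if, for $z=0,1$, the product rule holds in $L^1$ of the variables $(y,d,x)$:[3]
$$\frac{g_tk_t-gk}{t}\longrightarrow (s_X+s_Y)\,gk . \tag{5}$$

Let $\nu_t$ be the functional $\nu$ computed at $t$, and define $F_{d,t}$ by (3) with $\nu_t$ in place of $\nu$. For small $t$ this function is continuous with limits 0 and 1, so $F_{d,t}(q_{d,t})=\tau$ has a solution. We take any solution and set $\Delta_t=q_{1,t}-q_{0,t}$. As in FM, the submodels are otherwise unrestricted. Section 3.3 returns to this point.

Following Stein (1956) and Newey (1990), the *efficiency bound* is the supremum over regular submodels of the Cramér–Rao bounds $\dot\Delta^2/I$. Here $\dot\Delta$ is the derivative of $\Delta_t$ at zero, $I=E[(s_X+s_Z+s_Y)^2]$ is the information, and $0/0=0$.

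The bound depends on the outcome and the treatment only through the bounded variable
$$R=\frac{\tau-1(Y\le q_D)}{P_c\,f_D}.$$
Let $m_z(X)=E[R|X,Z=z]$.

**Theorem 2 (Efficiency bound)** *Under Assumptions 1 and 2, $\dot\Delta$ exists in every regular submodel, and the efficiency bound for $\Delta$ is*
$$\mathcal V=E\left[\frac{Var(R|X,Z=1)}{p(X)}+\frac{Var(R|X,Z=0)}{1-p(X)}+\big(m_1(X)-m_0(X)\big)^2\right]\in[0,\infty]. \tag{6}$$
*The bound is the same when $p(\cdot)$ is known. If $\mathcal V<\infty$, the efficient influence function is*
$$m_1(X)-m_0(X)+H\,\big(R-m_Z(X)\big).$$

[2] FM work with these conditional densities and assume a positive complier density near $q_d$. Their use of Leibniz's rule treats its value at $q_d$ as the derivative of $F_d$. We need that derivative only at $q_d$.

[3] By the Vitali–Hahn–Saks theorem, (5) says exactly that the integral of $g_tk_t$ over each measurable set may be differentiated under the integral sign at zero. The proofs do not use this equivalence.

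### 3.2 Relationship to FM and other derivations

To compare the formulas, put $p_1=p(X)$, $p_0=1-p(X)$ and
$$\pi_{dz}=\Pr(D=d|X,Z=z),\qquad F_{dz}=\Pr(Y\le q_d|X,D=d,Z=z),\qquad \vartheta_{dz}=\frac{\tau-F_{dz}}{P_cf_d}.$$
Given $X$, $D=d$ and $Z=z$, the variable $R$ has mean $\vartheta_{dz}$ and variance $F_{dz}(1-F_{dz})/(P_cf_d)^2$. Splitting each variance in (6) into its parts within and between treatment groups gives
$$\mathcal V=\mathcal V_0+E\left[\sum_z\frac{\pi_{1z}\pi_{0z}}{p_z}(\vartheta_{1z}-\vartheta_{0z})^2+(m_1-m_0)^2\right], \tag{7}$$
where $m_z=\pi_{1z}\vartheta_{1z}+\pi_{0z}\vartheta_{0z}$ and
$$\mathcal V_0=\sum_{d,z}\frac{1}{P_c^2f_d^2}\,E\left[\frac{\pi_{dz}}{p_z}F_{dz}(1-F_{dz})\right].$$
The four terms of $\mathcal V_0$ are the first four terms in Theorem 7 of FM. Their full expression is
$$\mathcal V_0+Var(\vartheta_{11}-\vartheta_{10}+\vartheta_{01}-\vartheta_{00}). \tag{8}$$
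It omits the variation of $D$ given $(X,Z)$, as well as the weights $\pi_{dz}$ in $m_z$.

**Proposition 3** *There is a distribution satisfying Assumptions 1 and 2 for which the efficiency bound is $9$, whereas (8) equals $63/8$.*

We now compare the proofs. FM factor the likelihood by treatment status, as do Hong and Nekipelov (2010). FM then describe a tangent space with seven components, differentiate both complier densities, and propose an influence function whose verification is omitted. Tang, Ma, and Zhao (2025) first derive the influence function of a weighting estimator and then project it on a tangent space.

The shortest other route we know starts from Hahn's influence function for an average effect. One applies it to the numerators and the denominator of (3), uses the quotient rule, differentiates the inverse of a distribution function, and collects terms. Belloni, Chernozhukov, Fernández-Val, and Hansen (2017) use this composition for inference, and Kennedy (2022) presents such derivative rules. Its brevity depends on citing Hahn's theorem and the differentiability of the inverse.

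Our proof cites neither. It never differentiates the ratio (3) or the share of compliers, because one equation, $\nu_t(R_t)=0$ in A.2, handles both quantiles and their normalization. It never conditions on $D$, so the four cells $(d,z)$ do not appear. Nor is there a tangent space to characterize or a candidate influence function to verify.

The individual devices are familiar. The variable $R$ is built from the classical influence function of a quantile, which Firpo, Fortin, and Lemieux (2009) also use as an outcome. Quantile conditions free of $P_c$ appear in FM's equation (5), and Cheng and Li (2025) study the passage from means to quantiles through estimating equations in general. Computing a bound as the squared norm of a derivative follows Severini and Tripathi (2001).

### 3.3 Imposing the instrument inequalities

Assumption 1 implies that, almost everywhere,
$$k(y,d|x,d)\ \ge\ k(y,d|x,1-d). \tag{9}$$
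See Balke and Pearl (1997) and Kitagawa (2015). Neither FM nor Theorem 2 imposes (9) on the submodels. The following supplement shows that imposing it changes nothing when it is strict at the truth. We make no claim about the restricted model otherwise.

**Proposition 4** *Suppose that Assumptions 1 and 2 hold and that $k(Y,D|X,D)>k(Y,D|X,1-D)$ a.s. Then the bound remains $\mathcal V$ if each member of a submodel must be generated by potential outcomes satisfying Assumption 1.*

The example for Proposition 3 meets this condition, so (8) fails under either convention.

## 4 Conclusions

Under Assumptions 1 and 2, and along regular submodels, the complier QTE has the same derivative as the average effect of $Z$ on the fixed variable $R$. This explains why (6) has the form of Hahn's bound, and it reduces the proof to a product rule and one inequality.

## A Appendix (Proof of theorems)

### A.1 Proof of Theorem (1):

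On the event $Z=z$ we have $h(Y,D)=\sum_d h(Y^d,d)\,1(D^z=d)$. Each summand is a function of $(Y^d,\mathcal T)$, so Assumption 1 iii) and iv) give
$$E[h|X,Z=z]=E\Big[\sum_d h(Y^d,d)\,1(D^z=d)\,\Big|\,X\Big].$$
Subtract the case $z=0$ from the case $z=1$. By monotonicity $D^1-D^0=1_c$, and hence
$$E[h|X,Z=1]-E[h|X,Z=0]=E\big[\{h(Y^1,1)-h(Y^0,0)\}\,1_c\,\big|\,X\big]. \tag{10}$$
Taking expectations proves (2). By (2), the numerator of (3) is $(2d-1)P_cF_d(u)$ and the denominator is $(2d-1)P_c$. ∎

### A.2 Proof of Theorem (2):

**Step 1: The derivative.** Fix a regular submodel. The number $\nu_t(h)$ is the integral of $h\,g_tk_t$ at $z=1$ minus the same integral at $z=0$. By (5) and (1),
$$\nu_t(h)-\nu(h)=t\,E[Hh\,(s_X+s_Y)]+o(t)\qquad\text{uniformly over }|h|\le1. \tag{11}$$
In particular $\sup_u|F_{d,t}(u)-F_d(u)|=O(t)$, so that $F_d(q_{d,t})-\tau=O(t)$. Since $F_d$ is nondecreasing, with $F_d(q_d)=\tau$ and $F_d'(q_d)>0$, it follows that $q_{d,t}-q_d=O(t)$.

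Now move the thresholds in $R$ while keeping its denominator fixed:
$$R_t=\frac{\tau-1(Y\le q_{D,t})}{P_c\,f_D}.$$
The equations $F_{d,t}(q_{d,t})=\tau$ say that $\nu_t\big(R_t\,1(D=d)\big)=0$ for both $d$. Thus $\nu_t(R_t)=0$. On the other hand, (2) gives
$$-\nu(R_t)=\frac{F_1(q_{1,t})-\tau}{f_1}-\frac{F_0(q_{0,t})-\tau}{f_0}=\Delta_t-\Delta+o(t).$$
The $R_t$ are uniformly bounded, so (11) applies and yields
$$\Delta_t-\Delta=t\,E[HR_t\,(s_X+s_Y)]+o(t).$$
As $Y$ has no atoms, $R_t\to R$ a.s. The variable $H(s_X+s_Y)$ is integrable by (5). Dominated convergence therefore gives
$$\dot\Delta=E[HR\,(s_X+s_Y)]. \tag{12}$$

**Step 2: No submodel exceeds $\mathcal V$.** Put
$$\psi_X=E[HR|X]=m_1-m_0,\qquad \psi_Y=HR-E[HR|X,Z]=H(R-m_Z).$$
Then $\mathcal V=E[\psi_X^2]+E[\psi_Y^2]$. Because $E[\,|H|\,|X]=2$, the variables $Hs_X$ and $Hs_Y$ are separately integrable. By iterated expectations and (4), equation (12) becomes
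$$\dot\Delta=E[\psi_Xs_X]+E[\psi_Ys_Y]. \tag{13}$$
Also by (4), $I=E[s_X^2]+E[s_Z^2]+E[s_Y^2]$. The Cauchy–Schwarz inequality now gives $\dot\Delta^2/I\le\mathcal V$.

**Step 3: Submodels that approach $\mathcal V$.** Let $A_n=\{1/n\le p(X)\le1-1/n\}$ and choose
$$s_X=\psi_X,\qquad s_Z=0,\qquad s_Y=\psi_Y1_{A_n}.$$
These functions are bounded. They satisfy (4), since $E[\psi_X]=\nu(R)=0$ and $E[\psi_Y|X,Z]=0$. Hence
$$g_t=(1+ts_X)\,g,\qquad e_t=e,\qquad k_t=(1+ts_Y)\,k \tag{14}$$
are densities for small $t$, and they satisfy (5) with an error of order $t$. By (13), this submodel has $\dot\Delta=I$. Its Cramér–Rao bound is therefore
$$I=E[\psi_X^2]+E[\psi_Y^21_{A_n}],$$
which increases to $\mathcal V$ by monotone convergence. This proves (6).

The submodels (14) leave $p(\cdot)$ unchanged, so knowing it does not lower the bound. If $\mathcal V<\infty$, then $\psi=\psi_X+\psi_Y$ is the $L^2$ limit of their scores. Moreover $\dot\Delta=E[\psi\,(s_X+s_Z+s_Y)]$ in every regular submodel, by (13) and (4). These two properties define the efficient influence function. ∎

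### A.3 Proof of Proposition (3):

Let $X$ be constant and $p=\tau=1/2$. Let compliers, always-takers and never-takers each have probability $1/3$, and let $Z$ be independent of types and potential outcomes. All outcomes lie in $(0,1)$. Both potential outcomes are uniform for compliers, have density $2y$ for always-takers, and have density $2(1-y)$ for never-takers.

Then $q_d=1/2$, $f_d=1$, $P_c=1/3$ and $R=\pm3/2$. For each $z$,
$$\Pr(Y\le\tfrac12\,|\,Z=z)=\tfrac13\left(\tfrac12+\tfrac14+\tfrac34\right)=\tfrac12 .$$
Hence $m_z=0$ and $Var(R|Z=z)=9/4$, so (6) gives $\mathcal V=9$.

The variance term in (8) vanishes because $X$ is constant. The two cells with $d=z$ have $\pi_{dz}=2/3$, with $F_{11}=3/8$ and $F_{00}=5/8$. The other two have $\pi_{dz}=1/3$, with $F_{10}=1/4$ and $F_{01}=3/4$. Thus (8) equals
$$18\left(2\cdot\frac23\cdot\frac{15}{64}+2\cdot\frac13\cdot\frac{3}{16}\right)=\frac{63}{8}.$$
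Finally, the two sides of (9) differ by $1/3$ on $(0,1)$, so Proposition 4 applies to this example. ∎

### A.4 Proof of Proposition (4):

The true distribution satisfies (9) by (10). Conversely, every distribution with (9), $\nu(D)>0$ and $0<p(X)<1$ arises under Assumption 1. To see this, draw types and outcomes independently of $Z$ given $X=x$, with the following subdensities:

- $k(y,1|x,0)$ for $Y^1$ among always-takers;
- $k(y,0|x,1)$ for $Y^0$ among never-takers;
- $k(y,d|x,d)-k(y,d|x,1-d)$ for $Y^d$ among compliers.

Both complier subdensities have mass $1-\pi_{10}-\pi_{01}$, so the three type probabilities sum to one. The remaining potential outcomes may be set to zero.

Restricting the submodels cannot raise the bound, so only Step 3 needs to change. Let
$$B_n=A_n\cap\big\{k(Y,D|X,1-D)\le(1-1/n)\,k(Y,D|X,D)\big\}.$$
These events depend only on $(Y,D,X)$ and increase to an event of probability one. Use (14) with
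$$s_X=\psi_X,\qquad s_Y=1_{B_n}H\,\big(R-E[R|X,Z,B_n]\big),$$
where the conditional mean is set to zero if $\Pr(B_n|X,Z)=0$. These scores are bounded and satisfy (4).

For small $t$ we have $\nu_t(D)>0$, and (9) continues to hold because it has a uniform relative margin on $B_n$ and $k_t=k$ elsewhere. The submodel is therefore compatible with Assumption 1.

Since $E[HRs_Y]=E[s_Y^2]$, equation (12) again gives $\dot\Delta=I=E[\psi_X^2]+E[s_Y^2]$. As $n\to\infty$, $s_Y\to\psi_Y$ a.s. By Fatou's lemma, the lower limit of these Cramér–Rao bounds is at least $\mathcal V$. ∎
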